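\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Otilde}{\tilde{\mathcal{O}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sell}{\textnormal{\textsc{Sell}}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newcommand{\Cut}{\textnormal{\textsc{Cut}}}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{OPS-MC: Optimistic Posterior Sampling for Network Revenue Management under Markov Chain Choice\\ with $\sqrt T$ Regret in Polynomial Time}
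\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with limited stocks of shared resources offers assortments of $N$ products to $T$ customers, who choose according to an unknown Markov chain. Each customer's choice is a stochastic shortest path episode of which only the last state is observed. The existing learning algorithm for this problem explores and then commits, and its regret is of order $T^{2/3}$. We propose OPS-MC, an optimistic posterior-sampling algorithm that runs in polynomial time and has regret $\cO(N^5\sqrt T\log(NT/\delta))$ with probability $1-\delta$. The algorithm learns the $N$ linear constraints that describe the achievable sales rates, and it tests them by selling against quotas. It draws a logarithmic number of candidates for each constraint and sends the extra demand they predict to a pseudo-state of high value. The guarantee holds for every Markov chain, identifiable or not, and does not depend on the number of resources or the stock levels. It extends to customer types and to joint assortment and pricing. The rate $\sqrt T$ is optimal up to the logarithm.
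\end{abstract}

\section{Introduction}

In choice-based network revenue management, a seller decides which products to offer to each arriving customer, and every sale consumes resources that cannot be replenished \cite{liu2008}. The Markov chain (MC) choice model \cite{blanchet2016} describes how customers respond. A customer walks over the products according to a Markov chain, and stops when she reaches an offered product or decides to leave. This model contains the multinomial logit (MNL) model and allows much richer substitution patterns. It is also tractable: when the chain is known, the fluid relaxation of the seller's problem is a linear program of polynomial size \cite{feldman2017}.

Learning an unknown chain while selling is harder. A customer's walk is an episode of a stochastic shortest path (SSP) problem with terminal rewards, but the seller never sees a transition. The walk can be arbitrarily long, and different chains can produce the same purchases. Local improvement of an assortment can also fail, because the demand for a valuable product may stay hidden until several other products are withdrawn together.

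Li, Luo, Huang and Shi \cite{li2025} gave a learning algorithm for MC choice with resource constraints. It explores for a fixed period, recovers the chain from a system of linear equations, and commits to the resulting plan. It needs the chain to be identifiable, and its regret is $\Otilde(T^{2/3})$. One can instead treat each assortment as an arm of a bandit with knapsacks \cite{badanidiyuru2018}. This gives the rate $\sqrt T$, but both the regret and the running time are exponential in the number $N$ of products. Under MNL choice, $\sqrt T$ regret is available with polynomial dependence on $N$ \cite{cheung2017,aznag2021}. Table~\ref{tab:comparison} summarizes these results, which leave the following question.

\begin{center}
\textbf{Is there a polynomial-time algorithm with $\mathrm{poly}(N)\sqrt T$ regret\\ for network revenue management under an unknown Markov chain?}
\end{center}

We show that there is, up to a logarithmic factor and with no condition on the chain. Our sampling step follows OPSRL-SSP, due to Xu, Wei and Chen \cite{xu2026}. For each transition row of an SSP, their algorithm draws a logarithmic number of candidates from an inflated posterior. It then plans with the most favorable candidates, in a model that has a pseudo-state with an optimistic boundary value. A candidate has to be optimistic in only one direction, which is fixed before it is drawn. Two obstacles prevent a direct application. Our transition rows are never observed, so they have no counts from which to form a posterior. The quantities that can be learned do not obey a monotone Bellman equation, so the contraction argument that turns local optimism into global optimism is unavailable.

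Our algorithm, OPS-MC, has three components. First, it replaces the transition rows by $N$ linear constraints on the vector of sales rates. It tests a target vector by giving each product a sales quota, and a product that misses its quota names a constraint that is nearly tight or violated. Second, it applies optimistic sampling to one constraint at a time. Any extra demand that a candidate predicts is credited at the boundary value of a pseudo-state, so planning reduces to linear programs. Third, it maintains a target with good revenue that has certified slack in every constraint in use. Optimism then follows from a walk along the segment from this target toward the optimum. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove that OPS-MC has regret $\Otilde(N^5\sqrt T)$ for every MC choice model and never exceeds the stocks. The bound involves no arrival probability, hitting time, condition number or stock level.
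\item We show that a whole run solves only $\Otilde(N^5)$ linear programs in $N$ variables. To our knowledge, OPS-MC is the first polynomial-time algorithm with $\sqrt T$ regret for network revenue management under MC choice.
\item We extend both guarantees to observable customer types and to joint assortment and pricing over finite price lists.
\end{itemize}

\begin{table}[t]
\centering
\caption{Learning algorithms for assortment selection with resource constraints. The regret column shows the dependence on $T$ up to logarithms, for stocks proportional to $T$. The last column states whether the algorithm avoids an exponential dependence on $N$ when the size of an assortment is not limited. The algorithm of \cite{li2025} also handles such limits, and OPS-MC does not.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lllcc@{}}
\toprule
\textbf{Algorithm} & \textbf{Choice model} & \textbf{Approach} & \textbf{Regret} & \textbf{Polynomial}\\
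\midrule
MNL with knapsacks \cite{aznag2021} & MNL & confidence bounds & $\sqrt T$ & Yes\\
Bandits with knapsacks \cite{badanidiyuru2018} & arbitrary & one arm per assortment & $\sqrt T$ & No\\
FastLinETC \cite{li2025} & identifiable MC & explore then commit & $T^{2/3}$ & Yes\\
Lower bound \cite{wang2018} & MNL & -- & $\sqrt T$ & --\\
\midrule
\textbf{OPS-MC (Theorem~\ref{thm:main})} & \textbf{every MC} & optimistic sampling & $\sqrt T$ & \textbf{Yes}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work}
For a known MC model, the best unconstrained assortment can be found in polynomial time \cite{blanchet2016,feldman2017}, while a limit on the number of offered products makes the problem APX-hard \cite{desir2020}. Dong, \c{S}im\c{s}ek and Topaloglu \cite{dong2019} introduced a version of the model with prices. Gupta and Hsu \cite{gupta2017} identify an irreducible chain from exact choice probabilities on small assortments, and Akcay, Berbeglia and Lin \cite{akcay2026} study estimation from panel data. Gallego and Lu \cite{gallego2021} learn by pairwise revenue comparisons in the problem without resources. Learning with resources has been studied for general demand \cite{besbes2012,badanidiyuru2018,ferreira2018} and for MNL demand \cite{cheung2017,aznag2021}. The work closest to ours in its problem is \cite{li2025}.

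The sampling scheme of \cite{xu2026} builds on Agrawal and Jia \cite{agrawaljia2017} and Tiapkin et al.\ \cite{tiapkin2022}, and optimistic fictitious states go back to R-max \cite{brafman2002}. Inflated Gaussian samples are standard in linear bandits \cite{agrawalgoyal2013}, and taking the best of several samples has been used for MNL bandits \cite{agrawal2017mnl,oh2019}.

Several of our other tools are classical. Describing the stopping distributions of a Markov chain by potential inequalities, and realizing them by a filling scheme, is due to Rost \cite{rost1971}. Our quota rule is a finite-sample form of that scheme. Sales-based linear programs appear in \cite{gallego2015,feldman2017}, and stocking according to a fluid solution is familiar in inventory planning \cite{zhang2024}. We use the shallow-cut ellipsoid method \cite{gls1988} to maintain sets of plausible parameters, much as \cite{cohen2020} uses ellipsoids in pricing. Raising the accuracy of a query by doubling, in order to control its regret, is taken from convex bandits \cite{agarwal2013}. Finally, Bei, Chen and Zhang \cite{bei2015} study linear programs in which an oracle names a violated constraint without revealing it. They prove an exponential lower bound for a worst-case oracle. We avoid it by using the structure of the sales polytope.

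\section{Preliminaries}

\subsection{Markov Chain Choice Model}
The products are $[N]=\{1,\dots,N\}$, and $0$ denotes leaving without a purchase. A model consists of an initial distribution $\lambda$ and a transition matrix $\rho$ on $\{0\}\cup[N]$, with $0$ absorbing. A customer follows the chain $X_0,X_1,\dots$. If $S\subseteq[N]$ is offered, she buys the first product of $S$ that she visits. If she never visits $S$, she buys nothing. Let $\pi(S)\in\R_+^N$ be the vector of purchase probabilities.

\paragraph{Hitting Probabilities and the Sales Polytope}
Let $q_j$ be the probability that the chain ever visits $j$. Let $F_{ij}$ be the same probability when the chain starts at $i$, so that $F_{jj}=1$. Put $d=N+1$. For $\vartheta\in\R^d$ and $x\in\R^N$, write
\[
\phi(x)=(1,-x_1,\dots,-x_N),\qquad \vartheta(x)=\langle\vartheta,\phi(x)\rangle .
\]
The unknown parameter of product $j$ is $\theta_j=(q_j,F_{1j},\dots,F_{Nj})\in[0,1]^d$. We define the \emph{slack} of $j$ and the \emph{sales polytope} by
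\[
\theta_j(x)=q_j-\sum_{i=1}^N F_{ij}x_i,\qquad
\Pi=\{x\in\R_+^N:\theta_j(x)\ge0\text{ for all }j\}.
\]
The strong Markov property gives, for every $S$ and $j$,
\begin{equation}\label{eq:hitting}
\theta_j(\pi(S))\ge0,\qquad\text{with equality if }j\in S
\end{equation}
(Lemma~\ref{lem:hitting}). Since $0\le F_{ij}\le1$ and $F_{jj}=1$, we also have
\begin{equation}\label{eq:monotone}
\theta_j(x)+(x_j-x'_j)\;\le\;\theta_j(x')\;\le\;\theta_j(x)+\|x-x'\|_1
\qquad\text{whenever }x'\le x .
\end{equation}
These are the only properties of the model that the analysis uses.

\subsection{Assumptions and Regret Definition}
Product $j$ has price $r_j\in[0,1]$, and $r_0=0$. There are $m\ge0$ resources with initial stocks $B\in\R_+^m$. A sale of $j$ consumes the $j$th column of a matrix $A\in\R_+^{m\times N}$.

\begin{assumption}\label{ass:model}
The seller knows $r$, $A$, $B$ and $T$. The customers are independent and follow the same unknown model $(\lambda,\rho)$. The seller may offer any set of products, provided that the remaining stocks cover a sale of each one.
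\end{assumption}

The chain is arbitrary. It may be reducible, and it may have closed classes of products.

\paragraph{Learning Protocol and Regret}
In round $t\le T$, the seller offers $S_t$ and observes only the purchase $I_t\in S_t\cup\{0\}$. Define
\[
\cX=\{x\in\R_+^N:\|x\|_1\le1,\ Ax\le B/T\},\qquad
\cK=\Pi\cap\cX,\qquad V^\star=\max_{x\in\cK}r^\top x .
\]
The set $\cX$ is known and $\Pi$ is not. Even a policy that knows the model earns at most $TV^\star$ in expectation (Lemma~\ref{lem:benchmark}). We measure regret against this upper bound:
\[
R_T=TV^\star-\sum_{t=1}^T r_{I_t}.
\]
The case $m=0$ is the assortment bandit without constraints.

\subsection{Half-Space Feedback and Posterior Model}
The tests described below give half-spaces that contain $\theta_j$. Restricting a flat prior to these half-spaces gives the uniform law on their intersection. As a tractable substitute for this posterior, we use the uniform law on an enclosing ellipsoid
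\[
E_j=\{\vartheta\in\R^d:\|\vartheta-\hat\theta_j\|_{M_j^{-1}}\le1\},\qquad \text{where }\|a\|_M=\sqrt{a^\top Ma}.
\]
This law has mean $\hat\theta_j$ and covariance $M_j/(d+2)$. It is only a device for exploration, and all our guarantees hold for a fixed model.

The update $\Cut(j,a)$ moves $E_j$ in a direction $a\ne0$. With $\gamma=1/(2d)$ and $b=M_ja/\|a\|_{M_j}$, it sets
\begin{equation}\label{eq:cut}
\hat\theta_j\gets\hat\theta_j+\frac{\gamma(1-\gamma)}{2(1+\gamma)}\,b,\qquad
M_j\gets\Bigl(1+\tfrac54\gamma^2\Bigr)\Bigl(M_j-\frac{\gamma}{1+\gamma}\,bb^\top\Bigr).
\end{equation}
The new ellipsoid contains a little more than half of the old one and has smaller volume (Lemma~\ref{lem:ellipsoid}).

\section{The OPS-MC Algorithm}

\subsection{Algorithm Design}
OPS-MC is given in Algorithm~\ref{alg:main}. It runs in phases, and each phase consists of epochs. A phase has an incumbent sales vector $u$ and a scale $\Delta$, which is meant to bound $V^\star-r^\top u$. The global parameters are
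\[
L=\log(4NT/\delta),\qquad \eta_n=\sqrt{L/n},\qquad J=\lceil 11\log(2T/\delta)\rceil,\qquad v=512N^2 .
\]
The parameters of a phase are
\begin{equation}\label{eq:params}
\zeta=\frac{\Delta}{16N},\qquad \sigma=\frac{\Delta}{1024N^2},\qquad
\epsilon=\frac{\sigma}{40d^{3/2}},\qquad \bar n=2^{\lceil\log_2(L/\epsilon^2)\rceil}.
\end{equation}
For a scalar $a$, the vector $(x-a)_+$ has coordinates $\max\{x_j-a,0\}$. For $Q\subseteq[N]$, the vector $x|_Q$ equals $x$ on $Q$ and zero elsewhere.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{\texttt{OPS-MC} (the run ends when customer $T$ has been served)}
\label{alg:main}
\textbf{Initialization:} $u\gets0$, $\Delta\gets1$, and $\hat\theta_j\gets0$, $M_j\gets4dI$ for all $j\in[N]$\;
\For{each phase}{
  Set $\zeta,\sigma,\epsilon,\bar n$ by \eqref{eq:params}\;
  $\bar u\gets(u-\zeta)_+$, \ $P\gets\supp(\bar u)$, \ and $w^j\gets\bar u$ for all $j\in P$\;
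  \For{each epoch, until the phase is ended}{
    $o\gets\bar u+\frac1{16N}\sum_{j\in P}(w^j-\bar u)$\;
    \lWhile{$\hat\theta_j(o)<2\epsilon$ for some $j\in P$}{$\Cut(j,\phi(o))$}
    Draw the candidates $\tilde\theta_j^c$ for $j\in[N]$, $c\in[J]$ by \eqref{eq:sample}\;
    Find a plan $(x,y)$ with the largest optimistic value $\tilde V=r^\top x+vy$\;
    \eIf{$\tilde V<r^\top u+\Delta/4$}{
      Run $\Sell(u,\bar n)$ and end the phase\;
    }{
      Run $\Test(x)$\;
      \lIf{the test rejects with label $k$}{$\Cut(k,-\phi(x))$}
      \lElseIf{the plan probes $j$}{$\Cut(j,\phi(x))$}
      \lElseIf{the plan opens $i$}{$w^i\gets(x-2\epsilon)_+|_P$, then $P\gets P\cup\{i\}$}
      \lElse{$u\gets(x-2\epsilon)_+$ and end the phase}
    }
  }
  $\Delta\gets\frac78\Delta$\;
}
\end{algorithm}

\paragraph{Selling Against Quotas}
Customers are served in blocks. The block $\Sell(x,n)$ gives product $j$ the quota $\lfloor nx_j\rfloor$ and serves $n$ customers. Each customer is offered exactly the products whose sales in this block are still below their quotas. If fewer than $n$ customers remain, $n$ is first replaced by the number that remain. Let $z$ be the vector of sales in the block divided by $n$, and let $U$ be the set of products that miss their quotas. A product in $U$ was offered to every customer in the block, so the equality in \eqref{eq:hitting} applies to it.

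The procedure $\Test(x)$ runs $\Sell(x,n)$ for $n=1,2,4,\dots,\bar n$. After a block with $n<\bar n$, it stops and \emph{rejects with label} $k$ if some $k\in U$ has $x_k-z_k\ge\eta_n$. After the block with $n=\bar n$, it \emph{accepts} if $U$ is empty, and otherwise rejects with any label $k\in U$. The short blocks let it abandon a badly infeasible target before much revenue is lost.

\paragraph{Open Products and the Anchor}
A product with almost no demand has almost no slack. A small error in its constraint could then exclude every good target. The planner therefore works with a set $P$ of \emph{open} products. Each $j\in P$ has a \emph{witness} $w^j$, which is a feasible target with good revenue at which $j$ has slack at least $\zeta$. The \emph{anchor} $o$ mixes the witnesses, so every open product has slack at $o$. Call $Q$ \emph{admissible} if $P\subseteq Q\subseteq[N]$ and $|Q\setminus P|\le1$, and define
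\[
\hat\Pi(Q)=\{x\in\cX:\ \supp(x)\subseteq Q,\ \ \hat\theta_k(x)\ge2\epsilon\text{ for all }k\in Q\}.
\]
The \textbf{while} loop ensures that $o\in\hat\Pi(P)$. It serves no customers.

\paragraph{Posterior Inflation and Optimistic Sampling}
We inflate the covariance of each posterior by the factor $d+2$ and draw $J$ independent Gaussian candidates for each product:
\begin{equation}\label{eq:sample}
\tilde\theta_j^c=\hat\theta_j+M_j^{1/2}g_j^c,\qquad g_j^c\sim\mathcal N(0,I_d).
\end{equation}
A candidate with $\|g_j^c\|_2^2>16d$ is discarded. In any fixed direction, a draw has constant probability of being kept and being at least as optimistic as every point of $E_j$.

\paragraph{Optimistic Pseudo-state and Internal Planning}
The planner has a pseudo-state $s_0$ with boundary value $v$, which exceeds every price. No real customer reaches it. A \emph{plan} consists of a target $x$ and a mass $y$ sent to $s_0$, and its optimistic value is $r^\top x+vy$. There are three kinds of plans.
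\begin{itemize}[leftmargin=*]
\item An \emph{ordinary plan} has $x\in\hat\Pi(P)$ and $y=0$.
\item A plan that \emph{probes} $j\in[N]$ has $y=\sigma$. Its target lies in $\hat\Pi(Q)$ for an admissible $Q$ and, for some candidate $c$ that was kept, satisfies
\[
\hat\theta_j(x)\le2\epsilon,\qquad \tilde\theta_j^c(x)-\hat\theta_j(x)\ge\sigma .
\]
Here the posterior mean predicts almost no spare demand at $j$. The candidate predicts $\sigma$ more, and this surplus goes to $s_0$.
\item A plan that \emph{opens} $i\notin P$ has $y=\sigma$, $x\in\hat\Pi(P\cup\{i\})$ and $x_i=\frac32\zeta$. The mass on $s_0$ acts like the pseudo-count of an untried action.
\end{itemize}
Once the kind of plan and its indices are fixed, the best target solves a linear program. Note that $v\sigma=\Delta/2$.

As a safeguard, if a cut ever leaves $\det M_j<(\epsilon/2)^{2d}$, the algorithm offers nothing for the rest of the run. This never happens on the high-probability event of the analysis.

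\subsection{Regret Analysis}
We count exact arithmetic operations (including square roots), Gaussian draws and linear programs. Any factor $C$ with $CC^\top=M_j$, such as the Cholesky factor, may replace $M_j^{1/2}$ in \eqref{eq:sample}.

\begin{maintheorem}[Regret Bound of OPS-MC]\label{thm:main}
Let Assumption~\ref{ass:model} hold and let $\delta\in(0,1)$. For every model $(\lambda,\rho)$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item It never offers a product whose sale would exceed the stocks.
\item Over the whole run it solves $\cO(N^5L^2)$ linear programs, each with $N$ variables and $\cO(N+m)$ constraints. Its other work is $\mathrm{poly}(N,m,L)$ operations in total and $\cO(N)$ operations per customer.
\item With probability at least $1-\delta$,
\[
R_T\le C\,N^5\sqrt T\,\log(4NT/\delta),
\]
where $C$ is an absolute constant.
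\end{enumerate}
\end{maintheorem}

\begin{remark}[Optimality in $T$]
An MNL model is an MC model in which every product row of $\rho$ equals $\lambda$. For MNL choice without constraints, every algorithm has worst-case expected regret $\Omega(\sqrt T)$ \cite{wang2018}. The dependence on $T$ in Theorem~\ref{thm:main} is therefore optimal up to the logarithm. We do not claim that the power of $N$ is optimal.
\end{remark}

\begin{remark}[Dependence on the Resources]
The quotas enforce the resource constraints exactly in every block. For this reason the regret bound does not involve $m$, $A$ or $B$, and the stocks need not grow linearly with $T$.
\end{remark}

\paragraph{Extension to Customer Types and Pricing}
Suppose that each customer has one of $G$ types, drawn independently from an unknown distribution and shown to the seller. For each product $i$, the seller then either withholds it or posts one of the known prices $p_{i,1}<\dots<p_{i,H}$ in $[0,1]$. A customer of type $g$ walks according to an unknown chain $(\lambda^g,\rho^g)$. As in \cite{dong2019}, at each visit to a product $i$ with price $p_{i,h}$ she buys with probability $\beta^g_{i,h}$, independently of the past, and otherwise walks on. These probabilities are unknown and nonincreasing in $h$. All types share the resources.

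\begin{maintheorem}[Personalized Assortment and Pricing]\label{thm:pricing}
In this model, OPS-MC can be run on an instance with $N'=GN(H+1)$ products and $m+1$ resources. Parts (a) and (b) of Theorem~\ref{thm:main} hold for these dimensions. With probability at least $1-\delta$, its revenue is at least
\[
\mathrm{OPT}-C\,(N')^5\sqrt T\,\log(4N'T/\delta),
\]
where $\mathrm{OPT}$ is the best expected revenue of a policy that knows the model and respects the stocks.
\end{maintheorem}

In the constructed instance, no customer starts at a product that can be offered, and the chain is reducible when $G>1$. The reduction therefore relies on Theorem~\ref{thm:main} holding for every chain.

\subsection{Proof Sketch for Theorem 1}
We outline the argument here and prove it in Appendix~\ref{app:proofs}.

\paragraph{Optimism.}
The main claim is that a poor incumbent always leaves the planner a plan of high optimistic value:
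\[
V^\star>r^\top u+\tfrac78\Delta\quad\Longrightarrow\quad \tilde V\ge r^\top u+\tfrac14\Delta .
\]
Let $x^\star$ be optimal, and suppose first that it sells little outside $P$. Walk from the anchor halfway to $x^\star|_P$. Along this segment every open product has true slack at least $2\sigma$. If the walk stays in $\hat\Pi(P)$, its endpoint is an ordinary plan of the required value. Otherwise it meets the boundary at a point $x$ where $\hat\theta_j(x)=2\epsilon$ for some $j$. At this point the posterior mean underestimates the slack by at least $\sigma$. The pair $(x,j)$ is determined before the candidates are drawn. With high probability, one of the $J$ candidates for $j$ is therefore optimistic at $x$, and $x$ is a probe of the required value.

If $x^\star$ sells much outside $P$, we also move in the direction of its largest such coordinate. This gives a probe or a plan that opens a product. In both cases only one constraint needs an optimistic candidate. The planner never has to search the $J^N$ combinations of candidates.

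\paragraph{Step 1: Every Epoch Makes Progress.}
A rejection with label $k$ shows that $\theta_k(x)\le\epsilon$, although $\hat\theta_k(x)\ge2\epsilon$. This justifies a cut of $E_k$. An accepted probe of $j$ shows that $\theta_j(x)\ge-2\epsilon$, while $\hat\theta_j(x)\le2\epsilon$. The optimistic candidate certifies that $E_j$ is much wider than $\epsilon$ in this direction, which justifies a shallow cut. Every other epoch opens a product or ends the phase. A volume argument bounds the number of epochs by $\Otilde(N^3)$.

\paragraph{Step 2: Regret of One Epoch.}
The pseudo-state contributes at most $\Delta/2$ to a plan, so every executed target has revenue at least $V^\star-\frac54\Delta$. A target that survives one block is nearly feasible, so the next block nearly meets its quotas. An epoch with $\tau$ customers therefore has regret $\Otilde(\tau\Delta+N^2\sqrt\tau)$. Since $\tau=\Otilde(\epsilon^{-2})$ and $\Delta/\epsilon=\cO(N^{7/2})$, this is $\Otilde(N^{7/2}\sqrt\tau)$.

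\paragraph{Step 3: Summation.}
The Cauchy--Schwarz inequality over the epochs gives $R_T=\Otilde(N^{7/2}\sqrt{N^3T})=\Otilde(N^5\sqrt T)$.

\section{Conclusion}
Network revenue management under an unknown Markov chain choice model admits $\Otilde(\sqrt T)$ regret in polynomial time, for every chain and every system of resources. The algorithm applies optimistic posterior sampling to the constraints of the sales polytope, which quotas allow us to test even though no transition is observed.

The result is theoretical. The factor $N^5$ and the absolute constant are large, and we report no experiments. Finding the best dependence on $N$ that a polynomial-time algorithm can achieve remains open. Our method also requires that the seller may display any number of products. With a display limit, planning is already APX-hard \cite{desir2020}, so an efficient learner would have to be compared with an approximate benchmark.

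\appendix

\section{Notation and Preliminaries}

\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\theta_j(x)$ & true slack of product $j$ at the sales vector $x$\\
$\Pi$, $\cX$, $\cK$ & sales polytope, known constraints, and their intersection\\
$E_j$, $\hat\theta_j$, $M_j$ & posterior ellipsoid of product $j$, its center, and its shape matrix\\
$W_j(x)$ & half-width $\|\phi(x)\|_{M_j}=\max_{\vartheta\in E_j}\{\vartheta(x)-\hat\theta_j(x)\}$\\
$u$, $V$, $\Delta$ & incumbent, its revenue $V=r^\top u$, and the scale of the phase\\
$P$, $w^j$, $o$ & open products, witnesses, and anchor\\
$\zeta$, $\sigma$, $\epsilon$ & slack of a witness, mass on the pseudo-state, and accuracy of a test\\
$z$, $U$ & sales rates in a block, and the products that miss their quotas\\
$e_j$ & $j$th unit vector of $\R^N$, with $e_0=0$\\
\bottomrule
\end{tabular}
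\end{center}

The sets $\cX$ and $\cK$ are convex and compact and contain $0$. They are also \emph{down-closed}: if $x$ belongs to one of them and $0\le x'\le x$, then so does $x'$. Every $x\in\cX$ has $\|\phi(x)\|_2\le2$ and $r^\top x\le1$. The following consequences of \eqref{eq:params} and $\Delta\le1$ are used without comment:
\[
N\zeta=\frac{\Delta}{16},\qquad \frac{\zeta}{16N}=4\sigma,\qquad
4\epsilon\le2\sigma\le\frac\zeta2,\qquad 2N\epsilon\le\frac\Delta8,\qquad
\frac{L}{\epsilon^2}\le\bar n\le\frac{2L}{\epsilon^2}.
\]
Since $L\ge1$, we also have $1/n\le\eta_n$ for all $n\ge1$.

\begin{lemma}[Hitting Inequalities]\label{lem:hitting}
Property \eqref{eq:hitting} holds for every model, every $S\subseteq[N]$ and every $j\in[N]$.
\end{lemma}
\begin{proof}
Let the chain run forever, and let $h_S$ be the first time at which it is in $S$. By the strong Markov property,
\[
\sum_i\pi_i(S)F_{ij}=\Prob\bigl(h_S<\infty\text{ and }X_h=j\text{ for some }h\ge h_S\bigr)\le q_j .
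\]
If $j\in S$, every visit to $j$ occurs at or after $h_S$, so equality holds.
\end{proof}

\begin{lemma}[Fluid Benchmark]\label{lem:benchmark}
Consider a policy that respects the stocks and chooses $S_t$ independently of the walk of customer $t$. Its expected revenue is at most $TV^\star$.
\end{lemma}
\begin{proof}
Let $x=\frac1T\E\sum_te_{I_t}=\frac1T\E\sum_t\pi(S_t)$. The first expression shows that $x\in\cX$. The second expression, Lemma~\ref{lem:hitting} and convexity show that $x\in\Pi$. The expected revenue is $Tr^\top x$.
\end{proof}

\section{Detailed Proofs for OPS-MC}\label{app:proofs}

\subsection{Concentration Events}

Call a block of $n$ customers \emph{regular} if, for every $j\in[N]$,
\[
\Bigl|\frac1n\sum_{t\text{ in the block}}\bigl[\theta_j(e_{I_t})-\theta_j(\pi(S_t))\bigr]\Bigr|\le\eta_n .
\]
Let $\mathcal E^{\mathrm{conc}}$ be the event that all blocks of the run are regular.

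\begin{lemma}\label{lem:conc}
Given the past, a block of any length is regular with probability at least $1-2Ne^{-2L}>0$. Moreover, $\Prob(\mathcal E^{\mathrm{conc}})\ge1-\delta/2$.
\end{lemma}
\begin{proof}
The length of a block is fixed when the block starts. The variable $\theta_j(e_{I_t})$ lies in $[q_j-1,q_j]$. Since $\theta_j(\cdot)$ is affine, its conditional mean given the past and $S_t$ is $\theta_j(\pi(S_t))$. Lemma~\ref{lem:azuma} and a union bound over $j$ give the first claim. There are at most $T$ blocks, and $2NTe^{-2L}\le\delta/2$.
\end{proof}

\begin{lemma}[One Block]\label{lem:block}
Every block $\Sell(x,n)$ has $0\le z\le x$, $U\subseteq\supp(x)$, and $x_k-z_k\le1/n$ for $k\notin U$. If the block is regular, then
\begin{align}
\theta_j(x)&\ge-\eta_n-\|x-z\|_1 &&\text{for all }j\in[N],\label{eq:lower}\\
\theta_k(x)&\le\eta_n-(x_k-z_k) &&\text{for all }k\in U.\label{eq:upper}
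\end{align}
\end{lemma}
\begin{proof}
The first sentence follows from the definition of the quotas. Because $\theta_j(\cdot)$ is affine, $\theta_j(z)$ is the average of $\theta_j(e_{I_t})$ over the block. Regularity and \eqref{eq:hitting} give $\theta_j(z)\ge-\eta_n$. A product $k\in U$ belongs to every $S_t$ of the block, so they also give $\theta_k(z)\le\eta_n$. Now apply \eqref{eq:monotone} with $x'=z$.
\end{proof}

The next lemma is the domination principle of potential theory. We include a short proof.

\begin{lemma}[Only Sold Products Constrain]\label{lem:domination}
If $x\in\R_+^N$ and $\theta_k(x)\ge0$ for all $k\in\supp(x)$, then $x\in\Pi$.
\end{lemma}
\begin{proof}
Fix any $n$, and consider a hypothetical block $\Sell(x,n)$ with no limit on stocks or customers. By Lemma~\ref{lem:conc}, it has a regular outcome. For this outcome, \eqref{eq:upper} gives $x_k-z_k\le\eta_n$ for $k\in U$. The same bound holds for $k\notin U$ because $1/n\le\eta_n$. By \eqref{eq:lower}, $\theta_j(x)\ge-d\eta_n$ for all $j$. Let $n\to\infty$ with $L$ fixed.
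\end{proof}

\begin{lemma}[Outcome and Cost of a Test]\label{lem:test}
On $\mathcal E^{\mathrm{conc}}$, every call $\Test(x)$ with $x\in\cX$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If it rejects with label $k$, then $x_k>0$ and $\theta_k(x)\le\epsilon$.
\item If it accepts, then $\theta_j(x)\ge-2\epsilon$ for all $j$, and $(x-2\epsilon)_+\in\cK$.
\item If it serves $\tau$ customers, its revenue is at least $\tau\,r^\top x-10d^2\sqrt{L\tau}$. This also holds if the run ends during the test.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The label belongs to $U$, so $x_k>0$. If $n<\bar n$, then $x_k-z_k\ge\eta_n$, and \eqref{eq:upper} gives $\theta_k(x)\le0$. If $n=\bar n$, it gives $\theta_k(x)\le\eta_{\bar n}\le\epsilon$.

(ii) In the last block $U$ is empty, so $\|x-z\|_1\le N/\bar n\le N\epsilon^2\le\epsilon$. By \eqref{eq:lower}, $\theta_j(x)\ge-2\epsilon$ for all $j$. Let $x'=(x-2\epsilon)_+$. For $k\in\supp(x')$ we have $x_k-x'_k=2\epsilon$, so $\theta_k(x')\ge0$ by \eqref{eq:monotone}. Lemma~\ref{lem:domination} gives $x'\in\Pi$, and $x'\in\cX$ because $\cX$ is down-closed.

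(iii) We claim that each block of the test, of actual length $n$, satisfies
\begin{equation}\label{eq:shortfall}
\|x-z\|_1\le2d^2\eta_n .
\end{equation}
For the first block, $\|x-z\|_1\le1\le\eta_1$. Any later block follows a complete block, of some length $n'\ge n/2$, that did not cause a rejection. In that block every product fell short of its target rate by at most $\eta_{n'}$. By \eqref{eq:lower},
\[
\theta_j(x)\ge-d\eta_{n'}\ge-\sqrt2\,d\eta_n\qquad\text{for all }j .
\]
In the current block, \eqref{eq:upper} then gives $x_k-z_k\le(1+\sqrt2\,d)\eta_n\le2d\eta_n$ for $k\in U$, where we used $d\ge2$. The same bound holds for $k\notin U$. This proves \eqref{eq:shortfall}.

A block of length $n$ therefore earns $n\,r^\top z\ge n\,r^\top x-2d^2\sqrt{Ln}$. The lengths of the blocks are distinct powers of two, except possibly the last, and each is at most $\tau$. Hence $\sum\sqrt n\le(1-2^{-1/2})^{-1}\sqrt\tau+\sqrt\tau\le5\sqrt\tau$.
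\end{proof}

\subsection{Optimism Guarantee for OPS-MC}

\begin{definition}[Sound State]
The state of the algorithm is \emph{sound} if the following hold for the parameters of the current phase.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item For every $j\in[N]$, the ellipsoid $E_j$ contains the Euclidean ball $\mathcal B_j$ with center $\theta_j$ and radius $\epsilon/2$.
\item The incumbent satisfies $u\in\cK$ and $V^\star\le V+\Delta$.
\item For every $j\in P$, we have $w^j\in\cK$, $\supp(w^j)\subseteq P$, $\theta_j(w^j)\ge\zeta$ and $r^\top w^j\ge V-\Delta$.
\end{enumerate}
\end{definition}

Comparing volumes shows that (S1) implies $\det M_j\ge(\epsilon/2)^{2d}$. Thus the safeguard is not triggered in a sound state. We will also use that
\begin{equation}\label{eq:ball}
|\vartheta(x)-\theta_j(x)|\le\epsilon\qquad\text{for all }\vartheta\in\mathcal B_j\text{ and }x\in\cX .
\end{equation}

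\begin{lemma}[The Anchor]\label{lem:anchor}
If an epoch starts in a sound state, then
\[
o\in\cK,\qquad \supp(o)\subseteq P,\qquad r^\top o\ge V-\Delta/8,\qquad \theta_j(o)\ge4\sigma\ \text{ for all }j\in P .
\]
The \textbf{while} loop ends in a sound state with $o\in\hat\Pi(P)$.
\end{lemma}
\begin{proof}
By down-closedness, $\bar u\in\cK$. Its support lies in $P$, because $P$ only grows during a phase. Also $r^\top\bar u\ge V-N\zeta=V-\Delta/16$. The anchor is a convex combination of $\bar u$ and the witnesses, in which each witness has weight $1/(16N)$. This gives the first two claims, and $\theta_j(o)\ge\zeta/(16N)=4\sigma$ for $j\in P$. The witnesses have total weight at most $1/16$, so $r^\top o\ge V-\Delta/16-\Delta/16$.

Suppose that the loop cuts $E_j$. By \eqref{eq:ball}, every $\vartheta\in\mathcal B_j$ has $\vartheta(o)\ge4\sigma-\epsilon\ge2\epsilon>\hat\theta_j(o)$. By Lemma~\ref{lem:ellipsoid}, the cut keeps $\mathcal B_j$. Each cut multiplies $\det M_j$ by at most $e^{-1/(8d)}$, while (S1) bounds the determinants from below. So the loop ends, and its exit condition gives $o\in\hat\Pi(P)$.
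\end{proof}

Consider an epoch just after its \textbf{while} loop. Call a pair $(x,j)$ a \emph{discrepancy} if $x\in\hat\Pi(Q)$ for some admissible $Q$, and
\[
r^\top x\ge V-\Delta/4,\qquad \hat\theta_j(x)\le2\epsilon,\qquad \theta_j(x)\ge2\sigma .
\]
This definition does not involve the candidates.

\begin{lemma}[A Good Plan or a Discrepancy]\label{lem:segment}
Suppose that an epoch starts in a sound state and $V^\star>V+\frac78\Delta$. After the \textbf{while} loop, at least one of the following exists:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item an ordinary plan, or a plan that opens a product, with optimistic value at least $V+\Delta/4$;
\item a discrepancy.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that there is no discrepancy. For an admissible $Q$, define the convex set
\[
D(Q)=\{x\in\cX:\ \supp(x)\subseteq Q,\ \ r^\top x\ge V-\Delta/4,\ \ \theta_k(x)\ge2\sigma\text{ for all }k\in Q\}.
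\]

\textbf{Step 1: If $D(Q)$ meets $\hat\Pi(Q)$, then $D(Q)\subseteq\hat\Pi(Q)$.}
Otherwise some segment in $D(Q)$ starts inside $\hat\Pi(Q)$ and ends outside it. Let $x$ be the last point of this segment in the closed convex set $\hat\Pi(Q)$. The whole segment lies in $\cX$ and is supported in $Q$. Hence $\hat\theta_k(x)=2\epsilon$ for some $k\in Q$, and $(x,k)$ is a discrepancy. This is a contradiction.

By Lemma~\ref{lem:anchor}, $o\in D(P)\cap\hat\Pi(P)$. We conclude that $D(P)\subseteq\hat\Pi(P)$. Now fix $x^\star\in\cK$ with $r^\top x^\star=V^\star$. All restrictions of $x^\star$ lie in $\cK$.

\textbf{Step 2: The case where $x_i^\star\le4\zeta$ for all $i\notin P$.}
Let $x=\frac12(o+x^\star|_P)\in\cK$. For $k\in P$ we have $\theta_k(x)\ge\frac12\theta_k(o)\ge2\sigma$. Moreover,
\[
r^\top x\ge\tfrac12\Bigl(V-\tfrac18\Delta\Bigr)+\tfrac12\Bigl(V+\tfrac78\Delta-4N\zeta\Bigr)=V+\tfrac14\Delta .
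\]
So $x\in D(P)\subseteq\hat\Pi(P)$, and $x$ is the target of an ordinary plan of the required value.

\textbf{Step 3: The remaining case.}
Let $i$ maximize $x_i^\star$ over $i\notin P$, so that $x_i^\star>4\zeta$. Put $Q=P\cup\{i\}$ and $\alpha=2\zeta/x_i^\star<\frac12$. Define
\[
\bar x=(1-\alpha)o+\alpha\,x^\star|_Q,\qquad
x'=\bar x-2\zeta e_i=(1-\alpha)o+\alpha\,x^\star|_P,\qquad
x''=\bar x-\tfrac12\zeta e_i .
\]
Then $\bar x\in\cK$, $\bar x_i=2\zeta$ and $0\le x'\le x''\le\bar x$. By \eqref{eq:monotone}, both $x'$ and $x''$ have slack at least $\theta_k(\bar x)\ge(1-\alpha)4\sigma\ge2\sigma$ at every $k\in P$. At $i$, both have slack at least $\theta_i(\bar x)+\zeta/2\ge2\sigma$. By the choice of $i$, we have $r^\top(x^\star|_P)\ge V^\star-Nx_i^\star\ge V-Nx_i^\star$. Therefore
\[
r^\top x''\ge r^\top x'\ge V-\tfrac18\Delta-\alpha Nx_i^\star=V-\tfrac18\Delta-2N\zeta=V-\tfrac14\Delta .
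\]
Thus $x',x''\in D(Q)$, and $x'\in D(P)\subseteq\hat\Pi(P)$. Since $(x',i)$ is not a discrepancy, $\hat\theta_i(x')>2\epsilon$. Hence $x'\in\hat\Pi(Q)$, and Step~1 gives $x''\in\hat\Pi(Q)$. As $x''_i=\frac32\zeta$, the vector $x''$ is the target of a plan that opens $i$. Its optimistic value is at least $V-\Delta/4+v\sigma=V+\Delta/4$.
\end{proof}

\begin{proposition}[Optimism]\label{prop:optimism}
Let $\mathcal E^{\mathrm{opt}}$ be the event that $\tilde V\ge V+\Delta/4$ in every epoch that starts in a sound state with $V^\star>V+\frac78\Delta$. Then $\Prob(\mathcal E^{\mathrm{opt}})\ge1-\delta/2$.
\end{proposition}
\begin{proof}
Condition on the history up to the end of the \textbf{while} loop of such an epoch. If alternative (i) of Lemma~\ref{lem:segment} holds, then $\tilde V\ge V+\Delta/4$ whatever the candidates are. Otherwise fix a discrepancy $(x,j)$. Since $\theta_j\in E_j$,
\[
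W_j(x)\ge\theta_j(x)-\hat\theta_j(x)\ge2\sigma-2\epsilon\ge\sigma .
\]
For each $c$, the variable $(\tilde\theta_j^c(x)-\hat\theta_j(x))/W_j(x)$ is standard normal. It is at least $1$ with probability greater than $0.158$. By Markov's inequality, the candidate is discarded with probability at most $1/16$. So with probability at least $0.158-1/16>1/11$, it is kept and satisfies $\tilde\theta_j^c(x)-\hat\theta_j(x)\ge\sigma$. In that case $x$ is the target of a probe of $j$, with optimistic value at least $V-\Delta/4+v\sigma=V+\Delta/4$.

All $J$ candidates fail with probability at most $e^{-J/11}\le\delta/(2T)$. Every epoch that draws candidates serves at least one customer, so there are at most $T$ such epochs. A union bound completes the proof.
\end{proof}

\begin{lemma}[Soundness Is Preserved]\label{lem:sound}
On $\mathcal E^{\mathrm{conc}}\cap\mathcal E^{\mathrm{opt}}$, every epoch starts in a sound state, and the safeguard is never triggered.
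\end{lemma}
\begin{proof}
Initially $E_j$ is the ball of radius $2\sqrt d$ about the origin and $\|\theta_j\|_2\le\sqrt d$, so (S1) holds. Property (S2) holds because $u=0$ and $V^\star\le1=\Delta$.

At the start of any phase, (S2) implies (S3). Indeed, $\bar u\in\cK$ and $r^\top\bar u\ge V-\Delta/16$. For $j\in\supp(\bar u)$ we have $u_j-\bar u_j=\zeta$, so $\theta_j(\bar u)\ge\zeta$ by \eqref{eq:monotone}. A change of phase preserves (S1) because $\epsilon$ decreases.

Now let an epoch start in a sound state. By Lemma~\ref{lem:anchor}, the state is still sound after the \textbf{while} loop. Unless the run ends, the epoch has one of five outcomes.

\emph{No test is run.} Then $\tilde V<V+\Delta/4$. On $\mathcal E^{\mathrm{opt}}$ this implies $V^\star\le V+\frac78\Delta$, which is (S2) for the next phase.

\emph{The test rejects with label $k$.} The target lies in $\hat\Pi(Q)$ for some admissible $Q$. By Lemma~\ref{lem:test}(i), $x_k>0$, so $k\in Q$ and $\hat\theta_k(x)\ge2\epsilon$. The same lemma and \eqref{eq:ball} give $\vartheta(x)\le2\epsilon$ for all $\vartheta\in\mathcal B_k$. Hence $\langle-\phi(x),\vartheta-\hat\theta_k\rangle\ge0$, and the cut keeps $\mathcal B_k$ by Lemma~\ref{lem:ellipsoid}.

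\emph{The test accepts a probe of $j$.} The candidate used by the plan was kept. By the Cauchy--Schwarz inequality,
\[
\sigma\le\tilde\theta_j^c(x)-\hat\theta_j(x)\le\|g_j^c\|_2\,W_j(x)\le4\sqrt d\,W_j(x).
\]
Thus $W_j(x)/(2d)\ge\sigma/(8d^{3/2})=5\epsilon$. By Lemma~\ref{lem:test}(ii) and \eqref{eq:ball}, every $\vartheta\in\mathcal B_j$ has $\vartheta(x)\ge-3\epsilon$. Since $\hat\theta_j(x)\le2\epsilon$,
\[
\langle\phi(x),\vartheta-\hat\theta_j\rangle\ge-5\epsilon\ge-\frac{W_j(x)}{2d}.
\]
By Lemma~\ref{lem:ellipsoid}, the cut keeps $\mathcal B_j$.

\emph{The test accepts a plan that opens $i$.} By Lemma~\ref{lem:test}(ii), $(x-2\epsilon)_+\in\cK$. The witness $w^i$ is obtained from this vector by setting coordinate $i$ to zero. So $w^i\in\cK$, and \eqref{eq:monotone} gives $\theta_i(w^i)\ge\frac32\zeta-2\epsilon\ge\zeta$. Also $r^\top x=\tilde V-v\sigma\ge V-\Delta/4$, and so
\[
r^\top w^i\ge V-\tfrac14\Delta-2N\epsilon-\tfrac32\zeta\ge V-\Delta .
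\]
Hence (S3) holds for the enlarged set $P$.

\emph{The test accepts an ordinary plan.} By Lemma~\ref{lem:test}(ii), the new incumbent $u'=(x-2\epsilon)_+$ lies in $\cK$. Its revenue satisfies $r^\top u'\ge V+\Delta/4-2N\epsilon\ge V+\Delta/8$. So $V^\star\le V+\Delta\le r^\top u'+\frac78\Delta$, which is (S2) for the next phase.
\end{proof}

\subsection{Derivation of the Regret Bound}

\begin{lemma}[Number of Epochs]\label{lem:epochs}
In every run, the number of cuts and the number $K$ of epochs are both $\cO(N^3L)$.
\end{lemma}
\begin{proof}
Let $p$ be the number of phases, and let $\epsilon_1>\dots>\epsilon_p$ be their accuracies. Then $\epsilon_1=1/(40960N^2d^{3/2})$ and $\epsilon_p=(7/8)^{p-1}\epsilon_1$. If $p\ge2$, phase $p-1$ ended with a complete block of at least $\epsilon_{p-1}^{-2}$ customers. Hence $\epsilon_p\ge\frac78T^{-1/2}$. In either case, $p=\cO(L)$ and $\log(1/\epsilon_p)=\cO(L)$.

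Initially $\det M_j=(4d)^d$. Each cut multiplies this by at most $e^{-1/(8d)}$ (Lemma~\ref{lem:ellipsoid}). Because of the safeguard, $\det M_j\ge(\epsilon_p/2)^{2d}$ before every cut. So $E_j$ is cut at most $1+8d^2\log(16d/\epsilon_p^2)$ times, and the total number of cuts is $\cO(N^3L)$.

Every epoch except the last makes a cut, opens a product or ends a phase. At most $N$ products are opened in each phase. Thus $K$ exceeds the number of cuts by at most $p(N+1)+1$.
\end{proof}

\begin{lemma}[Regret of One Epoch]\label{lem:epochregret}
Let $\Gamma=\Delta/\epsilon=40960N^2d^{3/2}$, which is the same in all phases. On $\mathcal E^{\mathrm{conc}}\cap\mathcal E^{\mathrm{opt}}$, an epoch that serves $\tau$ customers earns at least $\tau V^\star-3\Gamma\sqrt{L\tau}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sound}, $u\in\cK$ and $V\ge V^\star-\Delta$. Suppose first that the epoch runs $\Test(x)$. Then
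\[
r^\top x\ge\tilde V-v\sigma\ge V-\tfrac14\Delta\ge V^\star-\tfrac54\Delta .
\]
By Lemma~\ref{lem:test}(iii), the epoch earns at least
\begin{equation}\label{eq:epoch}
\tau V^\star-\tfrac54\tau\Delta-10d^2\sqrt{L\tau}.
\end{equation}
Otherwise the epoch consists of one block with target $u$ and length $\tau$. Since $u\in\Pi$, Lemma~\ref{lem:block} gives $u_k-z_k\le\eta_\tau$ for every $k$. The block earns at least $\tau V-N\sqrt{L\tau}$, which is again at least \eqref{eq:epoch}.

In both cases $\tau\le2\bar n\le4L/\epsilon^2$. Hence $\tau\Delta=\Gamma\epsilon\tau\le2\Gamma\sqrt{L\tau}$. The claim follows from \eqref{eq:epoch} and $10d^2\le\Gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Every plan has its target in $\cX$. By down-closedness, so does every incumbent. The quotas of a block of length $n$ therefore need at most $nAx\le nB/T$ of the resources. The lengths of the blocks sum to at most $T$, so the stocks cover all quotas of all blocks together. A product is offered only while at least one unit of its quota remains.

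(b) An epoch solves one linear program for ordinary plans, at most $N$ for plans that open a product, and at most $(N+1)NJ$ for probes. Each has $N$ variables and $\cO(N+m)$ constraints. Since $J=\cO(L)$, Lemma~\ref{lem:epochs} gives $\cO(N^5L^2)$ programs in total. Each cut and each candidate takes $\mathrm{poly}(N)$ operations. Maintaining the quotas takes $\cO(N)$ operations per customer.

(c) By Lemma~\ref{lem:conc} and Proposition~\ref{prop:optimism}, the event $\mathcal E^{\mathrm{conc}}\cap\mathcal E^{\mathrm{opt}}$ has probability at least $1-\delta$. On this event the safeguard is not triggered, so the epoch lengths $\tau_1,\dots,\tau_K$ sum to $T$. Lemma~\ref{lem:epochregret}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:epochs} give
\[
R_T\le3\Gamma\sum_{\ell=1}^K\sqrt{L\tau_\ell}\le3\Gamma\sqrt{LKT}
=\cO\bigl(N^{7/2}\sqrt{N^3L^2T}\bigr)=\cO\bigl(N^5L\sqrt T\bigr).\qedhere
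\]
\end{proof}

\section{Customer Types and Pricing}

\begin{proof}[Proof of Theorem~\ref{thm:pricing}]
\textbf{Step 1: The expanded instance.}
Its products are the nodes $(g,i,h)$ with $g\in[G]$, $i\in[N]$ and $h\in\{0,\dots,H\}$. For $h\ge1$, the node has price $p_{i,h}$ and consumes the resources of product $i$. The \emph{entry nodes} $(g,i,0)$ have price zero and consume one unit of an extra resource whose stock is zero. They are therefore never offered. All of these data are known to the seller.

Let $\nu_g$ be the probability of type $g$. Put $\beta^g_{i,0}=1$ and $\beta^g_{i,H+1}=0$, and read $0/0$ as $0$. The expanded chain starts at $(g,i,0)$ with probability $\nu_g\lambda_i^g$, and at $0$ with the remaining probability. From $(g,i,h)$ it climbs to $(g,i,h+1)$ with probability $\beta^g_{i,h+1}/\beta^g_{i,h}$, which lies in $[0,1]$ by monotonicity. Otherwise it draws $i'$ from row $i$ of $\rho^g$ and moves to $(g,i',0)$, or to $0$ if $i'=0$.

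\textbf{Step 2: Assortments are pricing rules.}
A set $S$ without entry nodes defines the following rule. To a customer of type $g$, offer product $i$ at the lowest level $h$ with $(g,i,h)\in S$, and withhold it if there is no such level. In the expanded chain, a climb from $(g,i,0)$ reaches this level with probability
\[
\prod_{h'=0}^{h-1}\frac{\beta^g_{i,h'+1}}{\beta^g_{i,h'}}=\beta^g_{i,h}.
\]
If it does not reach an offered level, the walk continues according to row $i$ of $\rho^g$. So the triple of type, product and price level that is sold under the rule has law $\pi(S)$. The seller can therefore compute $S_t$ by OPS-MC before seeing the type, apply the rule, and report the triple that is sold, or $0$ if there is no sale. This is exactly a run of OPS-MC on the expanded instance, with the same revenue and consumption.

\textbf{Step 3: The benchmark.}
Conversely, fix a policy for the pricing problem. Given the past and its internal randomness, its decision in round $t$ is a map from types to offers. This map is the rule of a set $S_t$ that contains at most one node for each pair $(g,i)$, and $S_t$ is independent of customer $t$. By Lemma~\ref{lem:benchmark}, $\mathrm{OPT}\le TV^\star$, where $V^\star$ refers to the expanded instance. Theorem~\ref{thm:main} now gives the result.
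\end{proof}

\section{Auxiliary Technical Lemmas}

\begin{lemma}[Azuma--Hoeffding Inequality, see \cite{mcdiarmid1989}]\label{lem:azuma}
Let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal F_t)$ and take values in a fixed interval of length one. For every $L>0$,
\[
\Prob\Bigl(\Bigl|\sum_{t=1}^n\bigl(\xi_t-\E[\xi_t\mid\mathcal F_{t-1}]\bigr)\Bigr|>\sqrt{nL}\Bigr)\le2e^{-2L}.
\]
\end{lemma}

\begin{lemma}[Shallow Cut, adapted from \cite{gls1988}]\label{lem:ellipsoid}
Let $d\ge2$, and let $E\subset\R^d$ be an ellipsoid with center $\hat\theta$ and shape matrix $M\succ0$. Let $E'$, with shape matrix $M'$, be the result of the update \eqref{eq:cut} in a direction $a\ne0$. Then $M'\succ0$,
\[
\Bigl\{\vartheta\in E:\langle a,\vartheta-\hat\theta\rangle\ge-\frac{\|a\|_M}{2d}\Bigr\}\subseteq E',
\qquad\text{and}\qquad \det M'\le e^{-1/(8d)}\det M .
\]
\end{lemma}
\begin{proof}
Write $\vartheta=\hat\theta+M^{1/2}O\xi$, where $O$ is an orthogonal matrix whose first column is $M^{1/2}a/\|a\|_M$. In these coordinates $E$ is the unit ball, the vector $b$ of \eqref{eq:cut} is the first unit vector, and the half-space is $\xi_1\ge-\gamma$. A point of the ball in this half-space has $(\xi_1+\gamma)(\xi_1-1)\le0$, so
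\[
\|\xi\|_2^2+\gamma(\xi_1+\gamma)(\xi_1-1)\le1 .
\]
Put $\omega=\gamma(1-\gamma)/(2(1+\gamma))$. Completing the square gives
\[
(1+\gamma)(\xi_1-\omega)^2+\sum_{i\ge2}\xi_i^2\le1+\gamma^2+(1+\gamma)\omega^2\le1+\tfrac54\gamma^2 .
\]
This is the inequality that defines $E'$, whose shape matrix in these coordinates is $(1+\frac54\gamma^2)\,\mathrm{diag}(\frac1{1+\gamma},1,\dots,1)\succ0$. Finally, $\gamma=1/(2d)\le1/4$ gives
\[
\log\frac{\det M'}{\det M}=d\log\bigl(1+\tfrac54\gamma^2\bigr)-\log(1+\gamma)
\le\tfrac58\gamma-\gamma+\tfrac12\gamma^2\le-\frac\gamma4=-\frac1{8d}.\qedhere
\]
\end{proof}

\end{document}
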